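# Monotone-Value Neural Networks of Optimal Size: Exact Universality with $3^{m/2}\,\mathrm{poly}(m)$ Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone-value neural networks (MVNNs) model an agent's values for bundles of $m$ items. They are known to be universal: two hidden layers of $2^m-1$ neurons each can represent any monotone and normalized value function exactly. However, this construction spends two neurons on every bundle, and it leaves open how many neurons universality requires. We determine this number up to polynomial factors: it is $3^{m/2}\approx 1.733^m$. On a technical level, we construct a universal MVNN architecture with $O(m^2\,3^{m/2})$ neurons, and we exhibit a value function that needs $3^{m/2}/\mathrm{poly}(m)$ neurons at every depth. The saving requires depth. Two hidden layers need $2^m/\mathrm{poly}(m)$ neurons. At constant depth, the base of the exponential can be brought arbitrarily close to $\sqrt3$, but no constant depth attains it.

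## 1 Introduction

In *combinatorial assignment* problems, such as spectrum auctions and course allocation, agents have values for bundles of indivisible items. With $m$ items there are $2^m$ bundles, so a mechanism has to work with a model of each agent's value function. Weissteiner et al. [2022] proposed *monotone-value neural networks (MVNNs)* for this purpose. These networks use non-negative weights, non-positive biases and a bounded ReLU activation, which makes them monotone and normalized by design.

The main theoretical guarantee for MVNNs is that these constraints exclude no monotone and normalized value function. The proof uses $2^{m+1}-2$ hidden neurons. The number of neurons is a relevant cost, because the mixed-integer linear program (MILP) for winner determination has two binary variables per hidden neuron.

In this paper, we ask how small a universal MVNN can be. Counting parameters only shows that $\Omega(2^{m/2})$ neurons are needed, and without the sign constraints this many suffice. For MVNNs, the answer turns out to lie strictly between $2^{m/2}$ and $2^m$. Up to polynomial factors, it is the square root of $3^m$, the number of pairs of bundles $x\subseteq y$.

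### 1.1 Expressiveness of Monotone Networks

The closest earlier result is Theorem 1 of Weissteiner et al. [2022], which we review in Section 2.2. Soumalias et al. [2024] carried its proof over to multiset domains. Mikulincer and Reichman [2022] interpolated $q$ monotone data points in $\mathbb R^d$ with $(d+2)q$ monotone threshold neurons, and Sartor et al. [2025] proved an interpolation theorem for activations that saturate on alternating sides. To our knowledge, no universality bound of the form $(2-\varepsilon)^m$ was known for MVNNs.

Mikulincer and Reichman [2022] also showed that totally ordered data need a linear number of threshold neurons, because a monotone threshold neuron switches only once along a chain. Our lower bound builds on this observation. However, it cannot be applied directly: a chain contains at most $m+1$ bundles, and a bounded ReLU can take many values without switching.

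For networks with signed weights, square-root savings go back to Nechiporuk's and Lupanov's work on threshold circuits. Yun et al. [2019] showed that $O(\sqrt q)$ neurons can fit $q$ arbitrary real labels. These constructions use negative weights and do not yield MVNNs.

Our proofs borrow several standard tools. The upper bound uses linear hashing [Carter and Wegman, 1979], the syndrome trellis of a linear code [Wolf, 1978], and the folklore argument that a graph with $e$ edges has chromatic number $O(\sqrt e)$. The lower bound uses cover-free families [Kautz and Singleton, 1964], the checksum of Varshamov and Tenengolts [1965], and permutation routing [Beneš, 1965]. The idea of connecting prescribed points of the cube by routing, at the cost of logarithmically many extra coordinates, comes from work on hypercube minors [Benjamini et al., 2025; Hogan et al., 2025]. There the routes have to be disjoint, whereas ours must also be consistent with a monotone function.

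### 1.2 Our Contribution

1. We prove that every monotone and normalized value function is exactly an MVNN with $O(m^2\,3^{m/2})$ neurons. The construction trades depth against size: for example, 14 hidden layers and $O(1.87^m)$ neurons suffice (Theorem 1).
2. We prove that this size is optimal up to a polynomial factor, even if skip connections and arbitrary biases are allowed (Theorem 2).
3. We show that the known construction is optimal up to a polynomial factor for two hidden layers, and that every constant depth needs exponentially more neurons than unrestricted depth (Corollary 1).

## 2 Preliminaries

In this section, we fix notation and recall the known universality result.

### 2.1 Formal Model

Let $M=\{1,\dots,m\}$ and $\mathcal X=\{0,1\}^m$. We identify a bundle $x\in\mathcal X$ with a subset of $M$. Let $\mathcal V$ be the set of functions $v:\mathcal X\to\mathbb R_+$ with the following properties:

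- **(M) Monotonicity:** $x\subseteq y$ implies $v(x)\le v(y)$.
- **(N) Normalization:** $v(\emptyset)=0$.

Let $\varphi(z)=\min(1,\max(0,z))$ be the *bounded ReLU*. Cutoffs other than $1$ reduce to this case by rescaling weights and biases.

**Definition 1 (MVNN; Weissteiner et al., 2022).** An MVNN with $D$ hidden layers is a network
$$x\mapsto W^{D+1}\varphi\big(W^D\cdots\varphi(W^1x+b^1)\cdots+b^D\big)$$
with all $W^\ell\ge0$ and all $b^\ell\le0$. Its *size* is its number of hidden neurons.

It is convenient to also have a more permissive model. A *node* is an input or a hidden neuron. A *form* is a non-negative linear combination of nodes plus an arbitrary real constant.

**Definition 2 (Relaxed MVNN).** In a relaxed MVNN, the inputs make up layer $0$, each hidden neuron applies $\varphi$ to a form in the nodes of all earlier layers, and the output is a form in all nodes.

Every node of a relaxed MVNN is a monotone function of the bundle. We write $N_D(m)$ for the least $N$ such that every $v\in\mathcal V$ equals an MVNN of size at most $N$ with at most $D$ hidden layers. We write $N(m)$ when the depth is unrestricted. Throughout,
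$$\beta:=\log_2\sqrt3\approx0.792,\qquad \gamma:=1-\beta\approx0.208,\qquad Q:=3^{m/2}=2^{\beta m},$$
and all implicit constants are absolute.

### 2.2 Universality with Two Hidden Layers

Weissteiner et al. [2022] proved that $N_2(m)\le2(2^m-1)$. They sort the bundles as $x^{(1)},x^{(2)},\dots$ by increasing value. The first hidden layer computes the indicators $\mathbb 1[x\not\subseteq x^{(j)}]$. The second takes conjunctions of these indicators to test whether $x$ comes after $x^{(j)}$. The output adds up the corresponding increments of $v$. We will use this scheme to locate $x$ within a *block* of consecutive bundles. The main work is to compute $v$ inside the blocks.

## 3 Universal MVNNs of Optimal Size

### 3.1 Upper Bound

Fix $v\in\mathcal V$. By rescaling the output, we may assume $0\le v\le1$. Order the bundles by value, break ties by cardinality, and break the remaining ties arbitrarily. The resulting linear order $\prec$ extends $\subsetneq$, and $v$ is non-decreasing along it.

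Fix an integer $1\le k\le m$ and put $t:=2^{\lceil\gamma m/k\rceil}$. For $S\subseteq\mathcal X$, define its *mass* and its *down-set* by
$$\mu(S):=\sum_{x\in S}\big(2^{|x|}+(3/2)^m\big),\qquad {\downarrow}S:=\{x:\ x\subseteq y\text{ for some }y\in S\}.$$
We call $S$ *small* if it is a singleton or $\mu(S)\le Q$. Subsets of small sets are small.

The first lemma refines the order $\prec$ step by step. At each step, it groups the resulting intervals into only $O(Q)$ classes. All intervals in a class will share their neurons.

**Lemma 1 (Hierarchy).** *There is a partition of $\mathcal X$ into $p\le5Q$ small $\prec$-intervals $B_1\prec\dots\prec B_p$, called blocks. For each $r=0,\dots,k$, there are also a partition of $\mathcal X$ into $\prec$-intervals, called $r$-atoms, and a coarser partition into at most $7Q$ small sets, called $r$-classes, such that:*

1. *The $0$-atoms and the $0$-classes are the blocks. The $k$-atoms are singletons.*
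2. *For $r<k$, each $r$-atom $A$ is cut into consecutive pieces $A^1,\dots,A^t$, each empty or an $(r+1)$-atom. For each $r$-class $S$ and each $j$, the set $S^j:=\bigcup_{A\subseteq S}A^j$ is contained in one $(r+1)$-class.*
3. *Bundles in different $r$-atoms of the same $r$-class are incomparable under inclusion and lie in different blocks.*

We prove Lemma 1 in Appendix A.1. Next, put
$$E_Z(x):=\mathbb 1[x\notin{\downarrow}Z].$$
The first layer in Section 2.2 computes $E_Z$ for singletons $Z$. After a shared precomputation, a single neuron can do the same for a whole small set.

**Lemma 2 (Dictionary).** *Let $\mathcal Z$ be a non-empty family of small sets, and let $\lambda:=m+1+\lceil\log_2|\mathcal Z|\rceil$. There are $2k$ hidden layers of a relaxed MVNN, each of width $O(\lambda tQ)$ and each reading only the preceding layer and the inputs, with the following property. The last layer, called the dictionary, has at most $4\lambda Q$ neurons. For every $Z\in\mathcal Z$, one further neuron that reads the dictionary and the inputs computes $E_Z$.*

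The proof is in Appendix A.2. We can now state our first main result.

**Theorem 1 (Compact Universality).** *For all integers $1\le k\le m$, there is a width*
$$w=O\big(m\,2^{(\beta+\gamma/k)m}\big)$$
*such that the MVNNs with $4k+6$ hidden layers of width $w$ represent exactly the functions in $\mathcal V$.*

We prove Theorem 1 in Appendices A.3 and A.4. For $r=k,\dots,0$ and every $r$-class $S$, we build a form that equals $v$ on $S$. Each class costs $O(t+m)$ neurons, no matter how many atoms it contains. The individual values of $v$ are stored in the weights.

### 3.2 Lower Bound

Join two bundles by an edge if they are comparable under inclusion and have the same value. We call the connected components of this graph the *plateaus* of $v$. Since non-negative weights allow no cancellation, every node that feeds the output through unsaturated neurons must be constant on a plateau. We exploit this with a value function that has many plateaus and many inclusions between them.

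A *label* is an integer in $\{0,\dots,2^n-1\}$. A *$d$-interval* is a set of labels $\{a2^d,\dots,(a+1)2^d-1\}$ with $a$ an integer. Given plateaus $P_i$ indexed by the labels, we write $i\to i'$ if some bundle in $P_i$ is contained in some bundle in $P_{i'}$.

**Lemma 3 (A Hard Value Function).** *There is a constant $C_0$ such that, for all $n\ge2$ and $m\ge n+C_0\log_2n$, some integer-valued $v\in\mathcal V$ has plateaus $P_0,\dots,P_{2^n-1}$ with $v=i$ on $P_i$ and the following properties:*

- **(L) Links:** *Let $\lfloor\gamma e\rfloor\le d\le e\le n$. If $I<I'$ are $d$-intervals in the same $e$-interval, then $\max I\to\min I'$.*
- **(C) Common midpoints:** *For every $0\le a<2^{n-2}$, there are $x,x'\in P_{4a+1}$ and $y,y'\in P_{4a+2}$ with $x+x'=y+y'$ in $\mathbb R^m$.*

We prove Lemma 3 in Appendices B.1 and B.2. This one value function gives our lower bound for all depths.

**Theorem 2 (Lower Bound).** *There is a constant $C$ such that, for all sufficiently large $m$, some integer-valued $v\in\mathcal V$ has the following property. Every relaxed MVNN that represents $v$ exactly has $D\ge2$ hidden layers and size at least*
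$$m^{-C}\;2^{\beta m/(1-\gamma^{D-1})}.$$

The proof is in Appendix B.3. By (L), a neuron can enter or leave saturation only rarely as the label increases, as long as we count only the changes that the output can see. By (C), such a change must occur in every $2$-interval.

### 3.3 Size versus Depth

**Corollary 1 (Optimal Size).** *For all sufficiently large $m$:*

1. $m^{-C}\,3^{m/2}\le N(m)=O(m^2\,3^{m/2})$.
2. $m^{-C}\,2^m\le N_2(m)\le2^{m+1}$.
3. *For every $\varepsilon>0$, there is a $D$ with $N_D(m)\le(\sqrt3+\varepsilon)^m$. For every $D\ge2$, there is a $\delta>0$ with $N_D(m)\ge(\sqrt3+\delta)^m$. Here $D$ and $\delta$ do not depend on $m$, and $m$ is large in terms of $\varepsilon$ or $D$, respectively.*

*Proof.* For item 1, use Theorem 1 with $k=m$, and Theorem 2. For item 2, note that $\beta/(1-\gamma)=1$ and recall Section 2.2. For item 3, take a large constant $k$ in Theorem 1, and note that $\beta/(1-\gamma^{D-1})>\beta$. ∎

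**Remark 1 (The Cost of the Sign Constraints).** With signed weights, a standard table lookup needs only $O(2^{m/2})$ neurons. Split $x=(y,z)$ into halves. Each indicator $\mathbb 1[y=a]$ or $\mathbb 1[z=b]$ is then one neuron, and for $0\le v\le 1$,
$$v(y,z)=\sum_a\varphi\Big(\mathbb 1[y=a]-1+\sum_b v(a,b)\,\mathbb 1[z=b]\Big).$$
Thus, the sign constraints raise the base of the worst-case size from $\sqrt2$ to $\sqrt3$.

**Remark 2 (Scope).** Like the original universality theorem, our results concern exact representation in the worst case. They make no claim about approximation, training, or the time needed to solve the MILP. We have not optimized the polynomial factors.

## 4 Conclusion

We have shown that exact universality of MVNNs takes $3^{m/2}$ neurons, up to polynomial factors. This improves exponentially on the known bound of $2^{m+1}-2$, and no further exponential improvement is possible. For $D$ hidden layers, our bounds place the optimal exponent between $\beta+\Omega(\gamma^D)$ and $\beta+O(1/D)$. Future work could close this gap, and could study whether the base $\sqrt3$ persists when a small approximation error is allowed.

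# Appendix

## A Details of the Upper Bound

In this section, we prove Lemmas 1 and 2, present two building blocks, and then assemble the network.

### A.1 Proof of Lemma 1

**Blocks.** We have $\mu(\mathcal X)=2\cdot3^m=2Q^2$. Start from singletons, and merge two neighboring $\prec$-intervals whenever their union has mass at most $Q$. When no merge is possible, call the intervals $B_1,\dots,B_p$. They are small, and any two neighbors have total mass above $Q$. Hence $\lfloor p/2\rfloor\le2Q$, and $p\le4Q+1\le5Q$. Each block has at most $Q/(3/2)^m=2^{\gamma m}\le t^k$ bundles.

Say that two distinct bundles *conflict* if they are comparable or lie in the same block. The number of conflicting pairs is at most
$$3^m+2^m2^{\gamma m}=3^m+(4/\sqrt3)^m\le2Q^2.\tag{1}$$

**Atoms and classes.** We proceed by induction on $r$, maintaining that each $r$-atom has at most $t^{k-r}$ bundles. For $r=0$, take the blocks.

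Given stage $r<k$, cut every $r$-atom into $t$ consecutive, possibly empty, pieces with at most $t^{k-r-1}$ bundles each. The non-empty pieces are the $(r+1)$-atoms. The non-empty sets $S^j$ partition $\mathcal X$ and are small. Each contains at most one piece of each $r$-atom of $S$, so there is no conflict between its different $(r+1)$-atoms.

Now repeatedly merge two of these sets if their total mass is at most $Q$ and there is no conflict between them. When no merge is possible, call the resulting sets the $(r+1)$-classes. They are small and satisfy items 2 and 3.

Fewer than $4Q$ classes have mass above $Q/2$. Let $q$ be the number of remaining classes. Between any two of them there is a conflict, so (1) gives $\binom q2\le2Q^2$, and thus $q\le2Q+1$. In total, there are at most $6Q+1\le7Q$ classes. ∎

### A.2 Proof of Lemma 2

For a singleton $Z=\{z\}$, we have $E_Z(x)=\varphi(\sum_{i\notin z}x_i)$. Every other $Z\in\mathcal Z$ satisfies $|{\downarrow}Z|\le\mu(Z)\le Q$, and from now on we consider only these sets.

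**Choice of the dictionary.** Choose an integer $\rho$ with $2Q\le2^\rho<4Q$. For a linear map $h:\mathbb F_2^m\to\mathbb F_2^\rho$ and $c\in\mathbb F_2^\rho$, define
$$g_{h,c}(x):=\mathbb 1[\,h(a)=c\text{ for some }a\subseteq x\,].$$
If $h$ is uniformly random and $x\notin{\downarrow}Z$, then
$$\Pr[h(x)\in h({\downarrow}Z)]\le Q\,2^{-\rho}\le1/2.$$
Since $2^m|\mathcal Z|2^{-\lambda}<1$, a union bound over $\lambda$ independent choices gives a set $\mathcal H$ of at most $\lambda$ maps with the following property. For every $Z$ and every $x\notin{\downarrow}Z$, some $h\in\mathcal H$ has $h(x)\notin h({\downarrow}Z)$.

The dictionary consists of all $g_{h,c}$ with $h\in\mathcal H$. We claim that
$$E_Z(x)=\varphi\Big(\sum_{h\in\mathcal H}\ \sum_{c\notin h({\downarrow}Z)}g_{h,c}(x)\Big).$$
If $x\in{\downarrow}Z$, then all subsets of $x$ lie in ${\downarrow}Z$, so every summand is $0$. Otherwise, some summand is $g_{h,h(x)}(x)=1$.

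**Computing the dictionary.** Since $t^kQ\ge2^m$, we can split $M$ into possibly empty groups $M_1,\dots,M_k$ with $2^{|M_1|}\le tQ$ and $2^{|M_r|}\le t$ for $r\ge2$. Fix $h\in\mathcal H$, and put
$$g^r_c(x):=g_{h,c}\big(x\cap(M_1\cup\dots\cup M_r)\big).$$
By the definition of $g_{h,c}$ and the linearity of $h$,
$$g^1_c=\varphi\Big(\sum_{a\subseteq M_1:\ h(a)=c}\varphi\Big(1+\sum_{i\in a}x_i-|a|\Big)\Big),$$
$$g^r_c=\varphi\Big(\sum_{a\subseteq M_r}\varphi\Big(g^{r-1}_{c+h(a)}+\sum_{i\in a}x_i-|a|\Big)\Big)\qquad(r\ge2).$$
Here the inner neurons compute conjunctions and the outer neurons compute disjunctions. Each $r$ takes two layers of at most $4tQ$ neurons per map $h$, and $g^k_c=g_{h,c}$. ∎

### A.3 Offsets and Splicing

Let $\iota(x)$ be the index of the block containing $x$. As in Section 2.2, for $1\le j\le p+1$ we define
$$H_j(x):=\varphi\Big(\sum_{i<j}E_{B_i}(x)-(j-2)\Big)=\mathbb 1[\iota(x)\ge j].\tag{2}$$
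To see the equality, note that $E_{B_i}(x)=1$ for $i<\iota(x)$, because $\prec$ extends inclusion, while $E_{B_{\iota(x)}}(x)=0$.

Let $S$ be an $r$-class, and let $f:S\to\{0,1\}$ be non-decreasing along $\prec$ within each atom. By item 3 of Lemma 1, comparable bundles of $S$ lie in the same atom. So $f$ is monotone under inclusion on $S$, and therefore
$$f=E_{f^{-1}(0)}\quad\text{on }S.\tag{3}$$
The set $f^{-1}(0)\subseteq S$ is small. We use (3) for two kinds of functions:

- The *digits* of $S$ are the $m$ binary digits of $p-\iota(x)\in\{0,\dots,2^m-1\}$. They are constant on each atom.
- For $r<k$, the *gates* of $S$ are the indicators of $S^j\cup\dots\cup S^t$, for $1\le j\le t+1$.

The next lemma supplies an arbitrary real constant for each atom without using any further neuron.

**Lemma 4 (Offsets).** *Let $S$ be an $r$-class, and assign a real number $w_A$ to each of its atoms $A$. Some form in $H_2,\dots,H_p$ and the digits of $S$ equals $w_A$ on $A$, for every $A$.*

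*Proof.* The atoms of $S$ lie in different blocks. So there are reals $w_1,\dots,w_p$ with $w_{\iota(x)}=w_A$ for all $x\in A$. Choose $\Lambda\ge0$ with $\Lambda\ge|w_j-w_{j-1}|$ for all $j$. By (2),
$$w_{\iota(x)}=w_1-\Lambda(p-1)+\sum_{j=2}^p(w_j-w_{j-1}+\Lambda)H_j(x)+\Lambda\big(p-\iota(x)\big).$$
The coefficients of the $H_j$ are non-negative. On $S$, the last term is a non-negative combination of the digits. ∎

**Lemma 5 (Splicing).** *Let $S$ be a disjoint union of $\prec$-intervals $A$, each cut into consecutive, possibly empty, pieces $A^1,\dots,A^s$. Suppose that the following forms are available:*

1. *$F_1,\dots,F_s$, with $F_j=v$ on every $A^j$;*
2. *$G_1,\dots,G_{s+1}$, with $G_j=\mathbb 1[i\ge j]$ on every $A^i$;*
3. *for any reals $(w_A)_A$, a form $\langle w_A\rangle$ that equals $w_A$ on each $A$.*

*Then two further layers of $s$ neurons each yield a form that equals $v$ on $S$.*

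*Proof.* Since $v$ is non-decreasing along $\prec$, we can choose numbers $0=\theta_{A,0}\le\dots\le\theta_{A,s}=1$ with $\theta_{A,j-1}\le v\le\theta_{A,j}$ on $A^j$. Define
$$y_j:=\varphi\big(F_j+\langle-\theta_{A,j-1}\rangle+\Lambda(G_j-1)\big),$$
$$z_j:=\varphi\big(y_j+\langle1-\theta_{A,j}+\theta_{A,j-1}\rangle+G_{j+1}\big),$$
where $\Lambda\ge0$ is an upper bound for all $F_j$ on $\mathcal X$. For $x\in A^i$, there are three cases.

- **Case $j<i$.** Here $G_{j+1}=1$, and the other two terms in $z_j$ are non-negative. So $z_j=1$.
- **Case $j=i$.** Here $y_j=v(x)-\theta_{A,i-1}$ and $G_{j+1}=0$. So $z_j=1+v(x)-\theta_{A,i}$.
- **Case $j>i$.** Here $y_j=0$ and $G_{j+1}=0$. So $z_j=1-\theta_{A,j}+\theta_{A,j-1}$.

The sum telescopes to $\sum_jz_j=s-1+v(x)$. Hence $\sum_jz_j-(s-1)$ is the required form. ∎

### A.4 Proof of Theorem 1

Every MVNN is monotone and vanishes at $\emptyset$, so it lies in $\mathcal V$. Conversely, fix $v\in\mathcal V$ with $0\le v\le1$, and apply Lemma 1.

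Let $\mathcal Z$ consist of the blocks and the zero sets of all digits and gates. Then
$$|\mathcal Z|\le5Q+7Q(k+1)(m+t+1)=2^{O(m)},$$
so $\lambda=O(m)$ in Lemma 2. By (3), each digit and each gate is computed on its class by one neuron that reads the dictionary and the inputs.

**A relaxed MVNN.** We arrange the layers as follows.

- Layers $1,\dots,2k$ compute the dictionary.
- Layers $2k+1$ and $2k+2$ compute the $E_{B_i}$ and the $H_j$. Since $k$-atoms are singletons, Lemma 4 now gives, for every $k$-class, a form that equals $v$ on that class.
- Layers $2k+3,\dots,4k+2$ treat $r=k-1,\dots,0$, with two layers each. We apply Lemma 5 with $s=t$ to every $r$-class $S$. For $F_j$ we take the form of an $(r+1)$-class containing $S^j$. For $G_j$ we take the gates of $S$, and the offsets come from Lemma 4. This uses at most $7tQ$ neurons per layer.
- Layers $4k+3$ and $4k+4$ apply Lemma 5 to the single interval $\mathcal X$, cut into the $p$ blocks. Here $F_j$ is the form of the $0$-class $B_j$, $G_j=H_j$, and the offsets are constants. This gives a form $F$ that equals $v$ on $\mathcal X$.
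- Layer $4k+5$ computes $\varphi(F)=v$. The output reads this neuron and needs no bias.

**Removing skip connections.** A neuron can copy a node, because $\varphi(z)=z$ on $[0,1]$. We copy the inputs, the dictionary and the $H_j$ through all later layers, which costs $O(mQ)$ neurons per layer. Whenever a layer reads a digit or a gate, we compute it afresh in the preceding layer. Each layer reads the digits and gates of at most two stages $r$, so this costs $O((m+t)Q)$ neurons per layer. All other connections already join consecutive layers. The width is now $O(mtQ)$.

**Removing positive biases.** Prepend a layer that copies the inputs and computes $u(x):=\varphi(\sum_ix_i)$, and copy $u$ through all layers. Replace every positive bias $b$ by a connection of weight $b$ from $u$. For $x\ne\emptyset$ we have $u(x)=1$, so nothing changes. For $x=\emptyset$ all neurons now output $0$, so the network returns $0=v(\emptyset)$.

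The result is an MVNN with $4k+6$ hidden layers. Its width is $O(mtQ)=O(m\,2^{(\beta+\gamma/k)m})$. Padding with unused neurons gives one architecture for all $v$. ∎

## B Details of the Lower Bound

In this section, we first realize the required links with polynomially many monotone functions on $\{0,1\}^n$. We then combine these into one value function, and finally count neurons. We write $\mathrm{val}(x)$ for the integer with binary representation $x$. Note that $x\subsetneq y$ implies $\mathrm{val}(x)<\mathrm{val}(y)$.

### B.1 Labelings with Many Links

A *labeling* is a map from $\{0,1\}^n$ to the labels.

**Lemma 6.** *There is a family of $O(n^3)$ monotone labelings with the following property. For all $I,I'$ as in (L), there are a member $f$ and points $x\subseteq x'$ with $f(x)=\max I$ and $f(x')=\min I'$.*

*Proof.* Let $h$ be minimal such that one $h$-interval contains both $I$ and $I'$. Then $I$ lies in its left half, $I'$ lies in its right half, and $d\ge\lfloor\gamma h\rfloor$. Replace $I$ by its last $\lfloor\gamma h\rfloor$-interval, and $I'$ by its first. This changes neither $\max I$ nor $\min I'$.

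It therefore suffices to fix $1\le h\le n$, put $d:=\lfloor\gamma h\rfloor$, and handle all pairs of $d$-intervals in opposite halves of an $h$-interval with $O(h^2)$ labelings. The number of $d$-intervals in each half is
$$T:=2^{h-1-d}\le2^{\beta h}=3^{h/2}.$$

**Random colorings.** Let $a:=\lfloor h/3\rfloor$. Call $z\in\{0,1\}^h$ *low* if $|z|=a$, and *high* if $|z|=h-a$. Inclusion defines a bipartite graph between the low and the high points. It is regular of degree $\Delta=\binom{h-a}{a}$. By Stirling's formula, its number of edges is
$$\eta=\binom ha\Delta=\frac{h!}{a!\,a!\,(h-2a)!}=\Omega(3^h/h).$$
Moreover, $\Delta\le\binom ha$, so $\Delta\le\sqrt\eta$.

Give each low or high point $z$ an independent uniform color $c(z)\in\{0,\dots,T-1\}$. Fix colors $c_1,c_2$, and let $Y$ count the edges whose low end has color $c_1$ and whose high end has color $c_2$. Distinguishing equal, adjacent and disjoint pairs of edges gives
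$$\mathbb E[Y]=\frac\eta{T^2},\qquad \mathbb E[Y^2]\le\frac\eta{T^2}+\frac{2\eta\Delta}{T^3}+\frac{\eta^2}{T^4}.$$
By the Cauchy–Schwarz inequality,
$$\Pr[Y>0]\ge\frac{\mathbb E[Y]^2}{\mathbb E[Y^2]}\ge\Big(1+\frac T{\sqrt\eta}\Big)^{-2}=\Omega(1/h).$$
There are $T^2\le3^h$ ordered pairs of colors. By a union bound over independent repetitions, there are $O(h^2)$ colorings such that every pair occurs on an edge in at least one of them.

**From colorings to labelings.** For each of these colorings and each $y\in\{0,1\}^{n-h}$, put
$$f(y,z):=2^h\,\mathrm{val}(y)+2^dc(z)+\begin{cases}2^d-1&\text{if $z$ is low,}\\ 2^{h-1}&\text{if $z$ is high.}\end{cases}$$
Consider the $h$-interval with index $\mathrm{val}(y)$. A low point receives the maximum of the $d$-interval with index $c(z)$ in its left half. A high point receives the minimum of the $d$-interval with index $c(z)$ in its right half. Thus, all required pairs are realized.

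If $(y,z)\subsetneq(y',z')$ are in the domain of $f$, then either $\mathrm{val}(y)<\mathrm{val}(y')$, or $y=y'$, $z$ is low and $z'$ is high. In both cases $f$ increases. We extend $f$ monotonically to $\{0,1\}^n$ by taking the maximum over the points of its domain contained in $x$, with $\max\emptyset:=0$. ∎

### B.2 Proof of Lemma 3

We use the following form of the rearrangeability of Beneš networks.

**Fact 1** ([Beneš, 1965]; see Benjamini et al. [2025, Proposition 1.2]). *Every permutation of $\{0,1\}^n$ is a composition of $2n-1$ permutations, each of which changes at most one coordinate of every point.*

Let $f_1:=\mathrm{val}$, and let $f_2(x)$ be the value of $x$ after exchanging its two lowest bits. Let $f_3,\dots,f_J$ be the labelings from Lemma 6. All $f_j$ are monotone, and $J=O(n^3)$.

We will find *tags* $\tau_1,\dots,\tau_J\in\{0,1\}^{m-n}$ and an integer-valued $v\in\mathcal V$ such that, for each label $i$,
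$$\text{all bundles }(x,\tau_j)\text{ with }f_j(x)=i\text{ lie in one plateau }P_i\text{ of value }i.\tag{4}$$
This suffices. Property (L) follows from (4) and Lemma 6. For (C), let $y\in\{0,1\}^{n-2}$ have $\mathrm{val}(y)=a$. Then
$$(y,0,1,\tau_1),\ (y,1,0,\tau_2)\in P_{4a+1},\qquad (y,1,0,\tau_1),\ (y,0,1,\tau_2)\in P_{4a+2},$$
and the two pairs have the same sum.

**Step 1: Routing.** For a set $\mathcal G$ of labelings, not necessarily monotone, define a graph $\Gamma$ on $\mathcal G\times\{0,1\}^n$. It joins $(g,x)$ and $(g',x')$ if $g(x)=g'(x')$ and $x,x'$ differ in at most one coordinate. We claim that some $\mathcal G$, containing all $f_j$ and of size at most $4nJ$, has the following property: all vertices $(f_j,x)$ with the same label $f_j(x)$ are connected in $\Gamma$.

Let $f$ be a labeling, and let $\pi=\pi_{2n-1}\circ\dots\circ\pi_1$ be a permutation, decomposed as in Fact 1. Suppose that $\mathcal G$ contains the $2n$ labelings
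$$f\circ(\pi_l\circ\dots\circ\pi_1)^{-1},\qquad 0\le l\le2n-1.$$
Then the trajectory of any point $x$ connects $(f,x)$ to $(f\circ\pi^{-1},\pi(x))$ in $\Gamma$. For each $f=f_j$, we include these labelings for two permutations.

- The first has the non-empty sets $f^{-1}(i)$ as its cycles. Then $f\circ\pi^{-1}=f$, so all vertices $(f,x)$ with the same label are connected.
- The second sends one point of each non-empty set $f^{-1}(i)$ to $\mathrm{val}^{-1}(i)$. The end of its trajectory is equal or adjacent to $(f_1,\mathrm{val}^{-1}(i))$.

This proves the claim.

**Step 2: Tags.** For $x\subseteq\{1,\dots,n\}$, let $\chi(x):=(|x|,\sum_{l\in x}l)$. This checksum takes $O(n^3)$ values. A *type* is either an index $j\in\{1,\dots,J\}$, or a pair $(g,c)$ with $g\in\mathcal G$ and $c$ a value of $\chi$. There are $K=O(n^7)$ types.

Give each type $\alpha$ an independent uniform tag $\tau_\alpha\in\{0,1\}^{m-n}$. For $\alpha''\notin\{\alpha,\alpha'\}$, the event $\tau_{\alpha''}\subseteq\tau_\alpha\cup\tau_{\alpha'}$ has probability at most $(7/8)^{m-n}$. If $C_0$ is large enough, then $K^3(7/8)^{m-n}<1$. So we can fix tags with
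$$\tau_{\alpha''}\subseteq\tau_\alpha\cup\tau_{\alpha'}\ \Longrightarrow\ \alpha''\in\{\alpha,\alpha'\}.\tag{5}$$
In particular, the tags are distinct and non-empty.

**Step 3: The value function.** For every $x\in\{0,1\}^n$, we *mark* the following bundles:

- $[g,x]:=(x,\tau_{(g,\chi(x))})$ for $g\in\mathcal G$, with label $g(x)$;
- $(x,\tau_j)$ for $1\le j\le J$, with label $f_j(x)$.

Let $v(z)$ be the largest label of a marked bundle contained in $z$, or $0$ if there is none. Then $v$ is integer-valued and satisfies (M) and (N). We check two kinds of unions.

*(a) If $(g,x)$ and $(g',x')$ are adjacent in $\Gamma$ and have label $i$, then $v([g,x]\cup[g',x'])=i$.*

We may assume $x\subseteq x'$. By (5), a marked bundle in the union has one of two shapes. It is $[g',x'']$ with $\chi(x'')=\chi(x')$, or it is $[g,x'']$ with $\chi(x'')=\chi(x)$. In both cases $x''\subseteq x'$. In the first case, $x''=x'$. In the second, the sets $x'\setminus x''$ and $x'\setminus x$ have the same size, which is at most one, and the same sum, so $x''=x$. Hence the marked bundle has label $i$.

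*(b) If $f_j(x)=i$, then $v((x,\tau_j)\cup[f_j,x])=i$.*

By (5), a marked bundle in this union is either $[f_j,x]$, or $(x'',\tau_j)$ with $x''\subseteq x$. Since $f_j$ is monotone, its label is at most $i$.

In both (a) and (b), the two marked bundles have value at least $i$ and lie below a bundle of value $i$. So they have value $i$ and belong to the same plateau. Together with Step 1, this proves (4). Each $P_i$ is non-empty because $f_1$ is onto. ∎

### B.3 Proof of Theorem 2

Let $n:=m-\lceil C_0\log_2m\rceil$, and take $v$ from Lemma 3. Any two consecutive labels $i,i+1$ are the two middle labels of some $(d+1)$-interval. Since $\lfloor\gamma(d+1)\rfloor\le d$, property (L) gives
$$i\to i+1\qquad\text{for all }0\le i<2^n-1.\tag{6}$$
Fix a relaxed MVNN that represents $v$. Let it have $D$ hidden layers, $s_\ell$ neurons in layer $\ell$, and size $N=\sum_\ell s_\ell$.

**Step 1: Visible nodes.** For a label $i$, we make the following definitions, working from the output backwards.

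- The output is *open* at $i$.
- A node is *visible* at $i$ if it enters, with positive weight, the output or a neuron that is open at $i$.
- A neuron is *open* at $i$ if it is visible at $i$ and all its values on $P_i$ lie in $(0,1)$.

We claim that every node visible at $i$ is constant on $P_i$. Suppose that a form is constant on $P_i$, and let $x\subseteq x'$ lie in $P_i$. No node decreases from $x$ to $x'$, so every node with positive weight in the form takes the same value at both bundles. Since $P_i$ is connected, these nodes are constant on $P_i$. This applies to the output. It also applies to the form of any open neuron that is constant on $P_i$, because $\varphi(z)\in(0,1)$ implies $\varphi(z)=z$. The claim follows by backward induction over the layers.

Hence each neuron has one of four *states* at $i$: *invisible*, *off* (visible with value $0$), *open*, or *on* (visible with value $1$). The states in the layers after $\ell$ determine which nodes of layer $\ell$ are visible. Order the visible states as off $<$ open $<$ on. By monotonicity,
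$$\text{if }i\to i'\text{ and a neuron is visible at both, its state at }i\text{ is at most its state at }i'.\tag{7}$$

**Step 2: Every $2$-interval contains a change of state.** We claim that, for every $a$, some neuron in a layer $\ell\ge2$ has different states at $i=4a+1$ and $i'=4a+2$.

Suppose not. Each node of layer $0$ or $1$ is a non-decreasing function of a linear function on $\mathbb R^m$. If it takes the same value at two points, it also takes that value at their midpoint. By (C), any such node that is visible at both $i$ and $i'$ therefore has the same value on $P_i$ and $P_{i'}$.

This property extends to the later layers by forward induction. Consider a neuron in a layer $\ell\ge2$ that is visible at both labels. If it is off at both or on at both, its two values agree. Otherwise, it is open at both. Then all nodes that enter it with positive weight are visible at both labels, so its two values agree by induction. The same reasoning applies to the output and gives $i=i'$, a contradiction.

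This proves the claim. In particular, $D\ge2$ and $N\ge1$.

**Step 3: Counting changes of state.** Choose an integer $\nu\ge2$ with $2N<2^\nu\le4N$. Define
$$d_2:=2,\qquad e_\ell:=d_\ell+\nu,\qquad d_{\ell+1}:=\lfloor\gamma e_\ell\rfloor+2\qquad(2\le\ell\le D).$$
Both sequences are non-decreasing, by induction from $d_3\ge d_2$. Since $e_\ell\ge4$, we also have $d_{\ell+1}\le e_\ell$. From $e_2=\nu+2$ and $e_{\ell+1}\le\gamma e_\ell+\nu+2$, we obtain
$$e_D\le(\nu+2)(1+\gamma+\dots+\gamma^{D-2})=(\nu+2)\,\frac{1-\gamma^{D-1}}{\beta}.\tag{8}$$

We claim that $e_D>n$. Suppose instead that $e_D\le n$. For $2\le\ell\le D+1$, call a $d_\ell$-interval *$\ell$-steady* if every neuron in layers $\ell,\dots,D$ has a constant state on it. Let $\sigma_\ell$ be the fraction of labels that lie in $\ell$-steady intervals. Then $\sigma_{D+1}=1$, and Step 2 gives $\sigma_2=0$.

Fix $2\le\ell\le D$, a neuron $u$ in layer $\ell$, and an $e_\ell$-interval $U$. On each $(\ell+1)$-steady interval, $u$ is visible at all labels or at none. Take the $(\ell+1)$-steady intervals in $U$ on which $u$ is visible, and list all their labels in increasing order.

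Any two successive entries $i,i'$ of this list satisfy $i\to i'$. Within one interval, this is (6). Between two intervals, it follows from (L), since $d_{\ell+1}\ge\lfloor\gamma e_\ell\rfloor$. By (7), the state of $u$ changes at most twice along the list.

Call a pair $(i,i+1)$ inside an $(\ell+1)$-steady interval a *switch* if some neuron of layer $\ell$ has different states at $i$ and $i+1$. Summing over $u$ and $U$ shows that there are at most $2s_\ell\,2^{n-e_\ell}$ switches. A $d_\ell$-interval inside an $(\ell+1)$-steady interval is $\ell$-steady unless it contains a switch. Hence
$$\sigma_\ell\ge\sigma_{\ell+1}-2s_\ell\,2^{n-e_\ell}\,2^{d_\ell-n}=\sigma_{\ell+1}-2s_\ell\,2^{-\nu}.$$
Summing over $\ell$ gives $\sigma_2\ge1-2N2^{-\nu}>0$, a contradiction. Thus $e_D>n$.

**Step 4: The bound on $N$.** By (8),
$$16N\ge2^{\nu+2}>2^{\beta n/(1-\gamma^{D-1})}.$$
Since $\beta/(1-\gamma^{D-1})\le1$ and $n\ge m-C_0\log_2m-1$, it follows that
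$$N\ge\tfrac1{32}\,m^{-C_0}\,2^{\beta m/(1-\gamma^{D-1})}.$$
For all sufficiently large $m$, independently of $D$, this proves the theorem with $C:=C_0+1$. ∎
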